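\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ST}{\operatorname{ST}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\title{The model identification time of coordinate descent:\\ a sharp law for the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic coordinate descent is known to identify the support of the Lasso after finitely many epochs.
We determine how many, for Gaussian designs with $n$ samples and proportionally many features.
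From the worst starting point in a ball of radius of order $\sqrt n$ around the solution, identification takes $(c_\star+o(1))\log n$ epochs, with an explicit constant $c_\star$.
We also compute the limit of the local linear rate.
It is not a function of the support size alone: the selection of the support can create outlying eigenvalues, which we locate.
When there are more features than samples, $c_\star$ grows like $\lambda^{-2}$ as the regularization parameter $\lambda$ tends to zero, and in this regime Forward-Backward needs at least twice as many passes over the data.
\end{abstract}

\section{Introduction}

\subsection{Coordinate descent}
Cyclic coordinate descent (CD) is the standard solver \citep{FHT} for the Lasso
\[
x^\star=\operatorname*{arg\,min}_{x\in\R^p}\Big\{\Phi(x)=\tfrac12\|y-Ax\|^2+\lambda\|x\|_1\Big\}.
\]
Its linear convergence goes back to \citet{LT}, and \citet{GI} recently gave instance-dependent certificates for the related SVM dual.
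On specially built quadratics the cyclic order is very slow \citep{SY}.
Random instances are a natural way to describe its ordinary behavior.
For conjugate gradient, they lead to almost deterministic iteration counts \citep{DT}.
The Lasso adds two difficulties: the iteration is nonlinear, and the columns on which it finally acts are selected by the design itself.

\subsection{Model identification}
An algorithm identifies the model when its iterates vanish, once and for all, outside the support of $x^\star$ \citep{HL,LFP}.
\citet{K20} proved that CD does so in finite time, and that it then converges linearly, at a rate given by the spectral radius of the Jacobian of one epoch.
They point out two gaps between theory and their experiments.
Nothing explains why identification takes longer as $\lambda$ decreases.
Nor do the known bounds explain the identification speed of CD relative to other algorithms.

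These bounds \citep{NSH,SJNS,NLS} are upper bounds: one waits until a global convergence estimate falls below the smallest non-degeneracy margin.
\citet{GI} show on a two-dimensional example that a small margin does slow CD down.
We know of no earlier matching upper and lower bounds for a high-dimensional statistical model.

\subsection{Notation}
\paragraph{General notation.}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius, and $\one_j$ for the canonical basis vectors.
The coordinate projector onto a set $J$ is $\Pi_J$.
We put $S=\operatorname{supp}(x^\star)$, $s=|S|$ and $\Pi=\Pi_S$.
We split $G=A^\top A=D+L+L^\top$, with $D$ diagonal and $L$ strictly lower triangular.

\paragraph{Probability.}
The constants $c,C>0$ do not depend on $n$, and ``w.h.p.'' means with probability tending to one.
We write $X\prec Y$, or $Y\succ X$, if for every $\epsilon>0$, w.h.p., $|X|\le n^\epsilon Y$ simultaneously for all values of the indices involved.

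\paragraph{Coordinate descent.}
Let $\ST_t(x)=\sign(x)(|x|-t)_+$.
One epoch $x^{(k+1)}=\psi(x^{(k)})$ of CD, with the usual step sizes $1/D_{jj}$, performs
\[
x_j\leftarrow D_{jj}^{-1}\ST_\lambda\big(D_{jj}x_j+A_j^\top(y-Ax)\big),\qquad j=1,\dots,p .
\]

\subsection{Assumptions on the problem}
\begin{assumption}[Gaussian design]\label{as:1}
The entries of $A\in\R^{n\times p}$ are independent $\mathcal N(0,1/n)$, and $n\to\infty$ with $p/n=\phi>0$ fixed.
\end{assumption}
\begin{assumption}[Linear model]\label{as:2}
We have $y=A\beta+\nu$, with $A,\beta,\nu$ independent and $\nu\sim\mathcal N(0,\sigma^2I)$.
The entries of $\beta$ are independent copies of a bounded variable $\beta_0$.
The parameters $\sigma,\lambda>0$ are fixed.
\end{assumption}

The solution is then almost surely unique, and its distribution is known.
Let $Z\sim\mathcal N(0,1)$ be independent of $\beta_0$.
There is a unique pair $\alpha,\tau>0$ such that, with $X=\ST_{\alpha\tau}(\beta_0+\tau Z)$ and $\delta=\phi\,\Pp(X\ne0)$,
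\begin{equation}\label{eq:se}
\tau^2=\sigma^2+\phi\,\E(X-\beta_0)^2,\qquad \lambda=\alpha\tau(1-\delta).
\end{equation}
In probability, the empirical law of the pairs $(x_j^\star,\beta_j)$ tends to the law of $(X,\beta_0)$ in quadratic Wasserstein distance, and
\begin{equation}\label{eq:lim}
s/n\to\delta\in(0,1),\qquad \|y-Ax^\star\|^2/n\to\tau^2(1-\delta)^2 .
\end{equation}
See \citet{BM} and \citet[Prop.~3.1, Thms.~3.1, 3.2, F.1]{MM}.

\subsection{Contributions}
\begin{itemize}
\item We determine the identification time of CD, including its leading constant (Theorem~\ref{th:id}).
\item We compute the local rate on the support selected by the Lasso (Theorem~\ref{th:rate}).
\item We deduce the dependence on small $\lambda$ and a separation from Forward-Backward (Section~\ref{sec:cons}).
\end{itemize}

\section{Model identification for CD}

\begin{definition}[Identification time]
Let $K(x^{(0)})$ be the least $K$ such that $x^{(k)}_{S^c}=0$ for all $k\ge K$.
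For an arbitrary fixed $r_0>0$, let
\[
K_{\rm CD}=\sup\{K(x^{(0)}):\|x^{(0)}-x^\star\|\le r_0\sqrt n\}.
\]
\end{definition}
Since $\|x^\star\|$ is of order $\sqrt n$, this ball contains the origin when $r_0$ is large.
The answer involves two rates.

\begin{definition}[Bulk rate and local rate]
Let $\theta>0$ solve $2\theta/(e^{2\theta}-1)=\delta$, and put
\[
\rho_0=\exp\big(-\theta\tanh(\theta/2)\big).
\]
Let $w(\zeta)=\sum_{k\ge1}(\delta k)^{k-1}e^{-\delta k}\zeta^k/k!$, which solves $w=\zeta e^{\delta(w-1)}$.
Let
\[
\Xi=\begin{pmatrix}\delta(\alpha^2-1)&s_1\\-s_1&-s_2\end{pmatrix},\qquad
\begin{aligned}
s_1&=\alpha\phi\tau^{-1}\,\E[\sign(X)(X-\beta_0)],\\
s_2&=\phi\tau^{-2}\,\E[(X-\beta_0)^2\,1_{X\neq0}].
\end{aligned}
\]
Let $\mathcal O$ be the finite, possibly empty, set of complex $\zeta\ne1$ such that $|\zeta|<1/\rho_0$ and
\[
w(\zeta)=e^{\mu(1-w(\zeta))}\quad\text{for an eigenvalue $\mu$ of $\Xi$}.
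\]
Finally, put $\rho_\star=\max\big(\{\rho_0\}\cup\{1/|\zeta|:\zeta\in\mathcal O\}\big)$.
\end{definition}

\begin{theorem}[Identification time of CD]\label{th:id}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. Then $\rho_\star<1$, and:
\begin{enumerate}
\item In probability,
\[
\frac{K_{\rm CD}}{\log n}\longrightarrow c_\star=\max\Big\{\frac{3}{2\log(1/\rho_0)},\ \frac1{\log(1/\rho_\star)}\Big\}.
\]
\item For every $\epsilon>0$, w.h.p., $K(0)\le(1+\epsilon)\log n/\log(1/\rho_\star)$.
\end{enumerate}
Both statements remain true if identification is taken to mean $\sign(x^{(k)})=\sign(x^\star)$.
\end{theorem}

\begin{proof}[Proof sketch]\leavevmode
\begin{itemize}
\item Conditionally on the solution, the design is essentially a rank-two deformation of a Gaussian matrix. The smallest margin is $n^{-1+o(1)}$.
\item The coordinates that are not yet identified act as a nonlinear feedback on the linearized algorithm. The gain of this feedback is below one, so the local rate applies long before identification.
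\item The error splits into two parts. One has norm $\sqrt n\rho_0^k$, and a bad start can concentrate it on the coordinate of smallest margin. The other has entries of size $\rho_\star^k$. Identification occurs when both reach $1/n$.
\end{itemize}
The full proof is in Appendix~\ref{app:id}.
\end{proof}

\paragraph{Comments on Theorem~\ref{th:id}.}
No condition relates the sparsity, the noise and the sample size.
The bounds of \citet{NSH} and \citet{NLS} have the form (condition number)$\times\log(1/\text{margin})$.
Theorem~\ref{th:id} replaces the first factor by an exact constant and provides the matching lower bound.
The feedback argument is an instance of the small-gain principle \citep{Za}.
The change of variables behind the conditioning is related to estimator augmentation \citep{Zh}.
The second statement uses leave-one-out trajectories, as in \citet{MWCC}.

\section{Local convergence rates}

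The local rate of \citet[Thm.~2]{K20} is the spectral radius of
\[
M=\mathcal J\psi_{S,S}(x^\star)=-(D+L)_{SS}^{-1}L_{SS}^\top .
\]

\begin{theorem}[Limit of the local rate]\label{th:rate}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold.
Then $\rho(M)\to\rho_\star$ in probability.
Moreover, for every $\epsilon>0$, w.h.p., every run with $\|x^{(0)}-x^\star\|\le r_0\sqrt n$ satisfies
\[
\|x^{(k)}-x^\star\|\le n^{1/2+\epsilon}(\rho_\star+\epsilon)^k\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}[Proof sketch]\leavevmode
\begin{itemize}
\item The number $1/\zeta$ is an eigenvalue of $M$ exactly when
\[
T(\zeta)=(D+L+\zeta L^\top)_{SS}
\]
is singular.
\item For columns selected independently of the design, a Fourier expansion in the position of the coordinate turns $T(\zeta)$ into a sum of free variables. This sum is invertible for $|\zeta|<1/\rho_0$.
\item The deformation due to selection acts on each Fourier mode separately. It makes $T(\zeta)$ singular near the points of $\mathcal O$.
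\end{itemize}
The limit is proved in Appendix~\ref{app:rate}, and the bound on the iterates in Appendix~\ref{sec:up}.
\end{proof}

Free models of triangular matrices were developed by \citet{DH}, and factorizations on Fock space were used by \citet{Ha}.
The appearance of outliers is a transition of the type found by \citet{BBP}. We detect it by a finite determinant, as in \citet{BN}.

\section{Consequences}\label{sec:cons}

\begin{corollary}[Role of the parameters]\label{cor}\leavevmode
\begin{enumerate}
\item If $\rho(\Xi)\le\sqrt\delta$, then $\rho_\star=\rho_0$.
\item Fix $\phi>1$, $\sigma$ and $\beta_0$. For small $\lambda$ we have $\rho_\star=\rho_0$. As $\lambda\to0$, $c_\star\sim3(\alpha\tau/\lambda)^2$, and $\alpha\tau$ stays in a compact subset of $(0,\infty)$.
\item Let $\beta_0=0$ and $\phi\to\infty$, with $\lambda$ tuned so that $\delta$, and hence $\rho_0$, is fixed. Then $\rho_\star\to1$.
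\end{enumerate}
\end{corollary}
\begin{proof}
1. By \eqref{eq:omega} and \eqref{eq:det} below, a point of $\mathcal O$ requires $|\mu|>\sqrt\delta$.

2. Since $\Pp(|Z|>\alpha)\le\delta/\phi<1/\phi$, the number $\alpha$ is bounded below. As $\tau\ge\sigma$, \eqref{eq:se} gives $\delta\to1$, which forces $\alpha$ to be bounded above.
If $\tau\to\infty$ along a subsequence, a limit $\alpha_0>0$ of $\alpha$ satisfies $\E[(|Z|-\alpha_0)^2\mid|Z|>\alpha_0]=1$.
This is impossible, because the overshoot has density proportional to $e^{-t^2/2-\alpha_0t}$ on $t>0$. So $\tau$ and $\Xi$ are bounded.

We always have $s_1^2\le\alpha^2\delta s_2$ and $s_2\le1-\sigma^2/\tau^2$. Therefore
\begin{equation}\label{eq:Xi}
\det\Xi<\delta,\qquad \operatorname{Tr}(I+\Xi)>0,\qquad\det(I+\Xi)\ge\alpha^2\delta\sigma^2/\tau^2 .
\end{equation}
Nonreal eigenvalues thus have modulus less than $\sqrt\delta$, and real ones are at least $-1+c$.
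For small $\lambda$, only an eigenvalue $\mu\in[\sqrt\delta,C]$ can contribute to $\mathcal O$.
The corresponding root satisfies $|w|<e^\theta\to1$ and $|w|=e^{\mu\operatorname{Re}(1-w)}$, so it tends to $1$.
But $1$ is a uniformly isolated root. Hence $\mathcal O$ is eventually empty.
Finally, $\log(1/\rho_0)\sim\theta^2/2$ and $\theta\sim1-\delta=\lambda/(\alpha\tau)$.

3. Here $\alpha\to\infty$, $s_1\to\delta$ and $s_2\to0$, so an eigenvalue $\mu$ tends to $+\infty$.
By Hurwitz's theorem, $1+x/\mu=e^{-x}$ has a root $x\to2\pi i$.
Then $w=1+x/\mu$ gives a point of $\mathcal O$ that tends to $1$.
\end{proof}

Let $K_{\rm FB}$ be defined like $K_{\rm CD}$, for Forward-Backward with step size $1/\|A\|^2$.
One of its iterations has the same order of cost as one epoch of CD.

\begin{proposition}[Comparison with Forward-Backward]\label{pr:fb}
For every $\epsilon>0$, w.h.p.,
\[
K_{\rm FB}\ge\Big(\frac{\phi+2\sqrt\phi}{2(1-\sqrt\delta)^2}-\epsilon\Big)\log n .
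\]
If $\rho_\star^{3/2}\le\rho_0$, then w.h.p.\ $K_{\rm FB}/K_{\rm CD}\ge\frac23(\phi+2\sqrt\phi)-\epsilon$.
\end{proposition}
The proof is in Appendix~\ref{sec:fb}.
The last condition holds in cases 1 and 2 of Corollary~\ref{cor}.
The guaranteed ratio exceeds $2$ when $p>n$, and it grows linearly in $p/n$.

\paragraph{Limits.}
The results are asymptotic and concern independent Gaussian features.
The lower bounds concern the worst starting point. For $x^{(0)}=0$ we prove only an upper bound.
We do not claim that Proposition~\ref{pr:fb} is sharp.

\paragraph{Conclusion and future work.}
For the Gaussian Lasso, the identification time and the local rate of CD are explicit functions of the statistical parameters.
Natural next steps are a matching lower bound for $x^{(0)}=0$, and the extension to sparse logistic regression and to the SVM dual.

\appendix

\section{Proofs of model identification (Theorem~\ref{th:id})}\label{app:id}

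\subsection{The design conditionally on the solution}
Put
\[
h=x^\star-\beta,\quad r=y-Ax^\star,\quad a=\frac{A^\top r}{\|r\|},\quad v=\frac h{\sqrt{n\sigma^2+\|h\|^2}},\quad\Sigma=I-vv^\top .
\]
Let $B\in\R^{(n-1)\times p}$ be the component of $A$ orthogonal to $r$, written in an orthonormal basis that depends only on $r$. Then $G=aa^\top+B^\top B$.
We call $(\beta,x^\star,r,a)$ the \emph{solution data}.
They determine the \emph{margins}
\[
m_j=|x_j^\star|/2\quad(j\in S),\qquad m_j=\lambda-|A_j^\top r|\quad(j\notin S).
\]
Let $W\in\R^{(n-1)\times p}$ have independent $\mathcal N(0,1/n)$ entries.

\begin{lemma}\label{le:cond}
Given solution data with $s\le(1+\delta)n/2$, the law of $B$ has a density with respect to the law of $W\Sigma^{1/2}$, and this density has $L^2$ norm at most $C$.
Moreover, the following hold in probability.
\begin{itemize}
\item[(D1)] $\|v\|^2\to1-\sigma^2/\tau^2$. The Gram matrix of $(a_S,v_S)$ tends to the invertible matrix $\left(\begin{smallmatrix}\alpha^2\delta&s_1\\s_1&s_2\end{smallmatrix}\right)$. If $S$ is cut into a fixed number of equal consecutive pieces, their contributions to this matrix are asymptotically equal.
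\item[(D2)] $\|a\|_\infty+\|v\|_\infty\prec n^{-1/2}$.
\item[(D3)] $\#\{j:m_j\le t\}\prec nt$ for all $t>0$, and $\min_{j\notin S}m_j\prec1/n$. For a constant $t_0>0$, at most $(1-\delta)n/4$ indices $j\notin S$ have $m_j\le t_0$.
\end{itemize}
\end{lemma}
In particular, (D3) gives $\min_jm_j\succ1/n$.

\begin{proof}
Fix $\beta$, a support $S$ with $s<n$, and signs $\varsigma\in\{\pm1\}^S$.
Given $A$, up to a null set, the observations with this signed support are uniquely of the form $y=r+A_Sx_S^\star$, where
\[
A_S^\top r=\lambda\varsigma,\qquad\|A_{S^c}^\top r\|_\infty<\lambda,\qquad\sign(x_S^\star)=\varsigma .
\]
In these variables, $dy=\det(G_{SS})\,\boldsymbol\delta(A_S^\top r-\lambda\varsigma)\,dr\,dx_S^\star$, with $\boldsymbol\delta$ the Dirac mass.
By the coarea formula, we may solve the constraint for $a_S=\lambda\varsigma/\|r\|$ instead of $r$.
So $(r,x_S^\star,a_{S^c},B)$ has density proportional to
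\begin{equation}\label{eq:dens}
\|r\|^{-s}\det(G_{SS})\exp\Big(-\frac n2\|a\|^2-\frac n2\|B\|_F^2-\frac{\|r+Ah\|^2}{2\sigma^2}\Big),
\end{equation}
where $\|r+Ah\|^2=(\|r\|+a^\top h)^2+\|Bh\|^2$.
Since $\Sigma^{-1}=I+hh^\top/(n\sigma^2)$, the conditional law of $B$ is that of $W\Sigma^{1/2}$, weighted by $\det G_{SS}$.
By Bartlett's decomposition, this weight is distributed as a constant times $(\chi^2_{n-s}+t)\prod_{i<s}\chi^2_{n-i}$, with independent factors and a constant $t\ge0$.
Its normalized second moment is at most $\prod_{i\le s}(1+2/(n-i))\le C$.

(D1). The limits follow from \eqref{eq:se}, \eqref{eq:lim} and the Wasserstein convergence.
The discontinuities at $x=0$ do no harm, because the mass of $\{x=0\}$ converges.
The limit matrix is invertible because $\sign(X)$ and $X-\beta_0$ are not proportional on $\{X\ne0\}$.
The coordinates are exchangeable, so the last claim follows from (D2) and Chebyshev's inequality for sampling without replacement.

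(D2). We have $\|a\|_\infty\le\lambda/\|r\|$.
Since $\nu$ is independent of $A$, w.h.p.\ $\|A^\top\nu\|_\infty\le C\sqrt{\log n}$.
On the other hand,
\[
A_j^\top\nu=a_j(\|r\|+a^\top h)+B_j^\top Bh .
\]
For $B=W\Sigma^{1/2}$, this has mean $(\sigma^2/\tau^2+o(1))h_j+O(1)$ and bounded variance.
By the $L^2$ bound, solution data with $\|h\|_\infty>\log n$ give $\|A^\top\nu\|_\infty\ge c\log n$ w.h.p. Such data must therefore have vanishing probability.

(D3). For $j\notin S$, condition on all variables in \eqref{eq:dens} except $a_j$.
The log-density has derivative $O(\sqrt n)$ on an interval of length $O(n^{-1/2})$.
So the conditional density of $m_j$ on $(0,\lambda)$ lies between $c$ and $C$.
Since $|S^c|\ge cn$, comparison with binomial variables gives the last two claims.

For $j\in S$, the conditional log-density of $x_j^\star$ has first derivative $-A_j^\top\nu/\sigma^2$ and second derivative $-D_{jj}/\sigma^2$.
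The density is thus at most $C\log n$ wherever $|A_j^\top\nu|\le\log n$ and $D_{jj}\le2$.
On an event that holds w.h.p., the expected number of margins below $t$ is at most $Cnt\log n$.
Markov's inequality for dyadic $t\in[n^{-2},1]$ gives the first claim.
\end{proof}

By Cauchy--Schwarz, it now suffices to prove our statements for a fixed sequence of solution data satisfying \eqref{eq:lim} and (D1)--(D3), with
\[
B=W\Sigma^{1/2},\qquad G=aa^\top+\Sigma^{1/2}G_0\Sigma^{1/2},\qquad G_0=W^\top W .
\]
\emph{We work in this model from now on.}
A subscript $0$ on a matrix means that it is built from $G_0$ instead of $G$.
W.h.p.,
\begin{equation}\label{eq:basic}
\|G\|+\|L\|+\|G-G_0\|_F\le C,\qquad\tfrac12\le D_{jj}\le2,\qquad B_S^\top B_S\succeq cI .
\end{equation}
The bound on $L$ comes from Lemma~\ref{le:conc}, and the others are standard.
We also record a consequence of the formula for $\Sigma^{-1}$.
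\begin{itemize}
\item[(G)] Given the matrix $B_{-j}$ of the other columns, $(G_{ij})_{i\ne j}$ is Gaussian. Its mean has norm $\prec n^{-1/2}$, and its covariance is $(n+h_j^2/\sigma^2)^{-1}B_{-j}^\top B_{-j}$.
\end{itemize}

\subsection{A crude global rate}
The next lemma is the classical error bound argument \citep{LT}, with constants independent of $n$.

\begin{lemma}\label{le:crude}
W.h.p., for every start with $\|x^{(0)}-x^\star\|\le r_0\sqrt n$, the errors $e^k=x^{(k)}-x^\star$ satisfy
\[
\|e^k\|^2\le C(1-c)^k\sqrt n\,\|e^0\| .
\]
The same holds if one coordinate is frozen at its optimal value.
\end{lemma}
\begin{proof}
For $e=x-x^\star$, the optimality conditions give
\[
\Delta:=\Phi(x)-\Phi(x^\star)\ge\tfrac12\|Ae\|^2+\sum_{j\notin S}m_j|e_j| .
\]
Write $e=e'+e''$, where $e'$ keeps the entries in $S$, those with $m_j\le t_0$, and the $(1-\delta)n/4$ largest remaining ones.
Then $\|e''\|\le C\Delta/\sqrt n$, and $e'$ has at most $(1-c)n$ nonzero entries.

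W.h.p.\ all such sparse vectors satisfy $\|Ae'\|\ge c\|e'\|$.
Indeed, the sparse unit vectors have a $t$-net of size $2^p(3/t)^{(1-c)n}$, and each point $x$ of it has $\|Bx\|\le Ct$ with probability at most $(C't)^{n-1}$. A small $t$ suffices.

It follows that $\|e\|\le C(\sqrt\Delta+\Delta/\sqrt n)$.
Along the run, $\Delta_k\le\Delta_0\le C\sqrt n\|e^0\|\le Cn$, so $\|e^k\|^2\le C\Delta_k$.
Exact coordinate minimization gives
\[
\Delta_k-\Delta_{k+1}\ge\tfrac14\|e^{k+1}-e^k\|^2,\qquad L^\top(e^{k+1}-e^k)\in\partial\Phi(x^{(k+1)}).
\]
Hence $\Delta_{k+1}\le C\|e^{k+1}-e^k\|\sqrt{\Delta_{k+1}}$, and $\Delta_{k+1}\le C(\Delta_k-\Delta_{k+1})$.
\end{proof}

\subsection{CD as a feedback system}
Let $u=Dx^\star+A^\top r$, and define the coordinatewise maps
\[
\eta(z)=\ST_\lambda(u+z)-\ST_\lambda(u),\qquad\xi(z)=\eta(z)-\Pi z .
\]
Both are $1$-Lipschitz in each coordinate, and $\xi(z)_j=0$ if $|z_j|\le m_j$.
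An epoch reads
\begin{equation}\label{eq:epoch}
De^{k+1}=\eta(z^k),\qquad z^k=-Le^{k+1}-L^\top e^k .
\end{equation}
If $\|z^k\|_\infty<\min_jm_j$, then $\sign(x^{(k+1)})=\sign(x^\star)$.
Put $\xi^k=\xi(z^k)$ and $b=-L^\top e^0$, and write $\hat z=\sum_kz^k\zeta^k$ for generating series.
Then \eqref{eq:epoch} becomes
\begin{equation}\label{eq:loop}
\hat z=H\hat\xi+Vb,\quad\text{where}\quad\Lambda=(L+\zeta L^\top)D^{-1},\quad V=(I+\Lambda\Pi)^{-1},\quad H=-V\Lambda .
\end{equation}

Let $q=e^\theta$, $R_0=1/\rho_0$ and $R_\star=1/\rho_\star$.
One checks that $\delta q=\theta/\sinh\theta<1$ and $R_0=qe^{\delta(1-q)}$.
So $R_0$ is less than the radius of convergence $e^{\delta-1}/\delta$ of $w$. Also $w(R_0)=q$, and $|w|<q$ for $|\zeta|<R_0$.
Define
\[
\chi(\zeta)=\frac{1-\zeta}{1-w(\zeta)},\qquad\mathfrak t(x)=\frac{1-e^{\delta(x-1)}}{1-x},\qquad\bar H=(1/\chi-1)\Pi+(1-\chi)(I-\Pi).
\]
The Taylor coefficients of $\mathfrak t$ are Poisson tail probabilities, so those of $1-\chi=\zeta\,\mathfrak t(w)$ are nonnegative. Therefore
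\begin{equation}\label{eq:gain}
\sup_{|\zeta|\le R_0}|1-\chi(\zeta)|=\frac{q-R_0}{q-1}<1 .
\end{equation}
In estimates with a polynomially small error, $w$ and $\chi$ are evaluated with $s/n$ in place of $\delta$. This preserves all strict inequalities for large $n$.

The following estimates, and the inequality $R_\star>1$, are proved in Appendix~\ref{app:rate}.

\begin{proposition}\label{pr:mat}
The following hold w.h.p., uniformly on $|\zeta|\le R$.
\begin{itemize}
\item[(a)] If $R<R_0$, then $V_0$ and $H_0$ are analytic with norm at most $C$. For all sets $J$, $\|(H_0-\bar H)_{JJ}\|\prec\sqrt{|J|/n}$.
\item[(b)] If $R<R_\star$, then $V$ and $H$ are analytic with norm at most $C$. The entries of $V-V_0$ and $H-H_0$ are $\prec1/n$.
\item[(c)] For $k$ of order $\log n$, $\|M^k\|_F\succ\sqrt n\rho_0^k+\rho_\star^k$.
\end{itemize}
\end{proposition}

For a finite horizon $N$, put $\|z\|_R^2=\sum_{k\le N}R^{2k}\|z^k\|^2$.
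By Parseval's identity and causality, multiplication by an analytic matrix $F$ has norm at most $\sup_{|\zeta|=R}\|F\|$ for this norm.

\begin{lemma}[Small gain]\label{le:gain}
Fix $1<R<R_\star$ and $c>0$. W.h.p.\ the following holds for every horizon.
Suppose that sequences $z,\xi,g$ satisfy $\hat z=H\hat\xi+\hat g$, that all $\xi^k$ are supported in one set $J$ with $|J|\le n^{1-c}$, and that, entrywise,
\[
|\xi^k|\le|z^k|,\qquad|\Pi z^k+\xi^k|\le|z^k| .
\]
Then $\|z\|_R\le C\|g\|_R$. The same holds with $H_0$ for $1<R<R_0$.
\end{lemma}
\begin{proof}
By Proposition~\ref{pr:mat}, $\|(H-\bar H)_{JJ}\|=o(1)$.
Restrict the equation to $J$ and multiply its rows in $S$ by $\chi$. This gives
\[
\hat z_J=(1-\chi)(\Pi\hat z+\hat\xi)_J+(\chi\Pi+I-\Pi)_{JJ}\big((H-\bar H)_{JJ}\hat\xi_J+\hat g_J\big).
\]
By \eqref{eq:gain}, $\|z_J\|_R\le(1-c')\|z_J\|_R+C\|g\|_R$.
So $\|\xi\|_R\le\|z_J\|_R\le C\|g\|_R$, and the equation bounds $z$.
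\end{proof}

\subsection{Upper bounds}\label{sec:up}
Fix a small $\epsilon>0$, and suppose first that $\|e^0\|\le n^{1/2-\epsilon}$.
Lemma~\ref{le:crude} gives $\sum_k\|z^k\|^2\le Cn^{1-\epsilon}$.
By (D3), the number of coordinates on which some $\xi^k$ is nonzero is $\prec nt+n^{1-\epsilon}/t^2$. For $t=n^{-\epsilon/3}$ this is $2n^{1-\epsilon/3}$.
Lemma~\ref{le:gain} applies to \eqref{eq:loop} and yields
\begin{equation}\label{eq:l2}
\|z\|_R\le Cn^{1/2-\epsilon}\qquad(R<R_\star).
\end{equation}
By Lemma~\ref{le:crude}, any start in the ball reaches $\|e\|\le n^{1/2-\epsilon}$ after $k_0=O(\epsilon\log n)$ epochs.
Since $\|e^{k+1}\|\le2\|z^k\|$, this proves the bound on the iterates in Theorem~\ref{th:rate}.

Now take $N=C\log n$, so large that Lemma~\ref{le:crude} gives $\|z^k\|\le n^{-2}$ for $k\ge N$.
For $k\le N$, a bound $\prec R^{-k}$ valid for every $R<1/\varrho$ is a bound $\prec\varrho^k$.

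\paragraph{The worst start.}
Split $z=z^\circ+z^\sharp$, where $\hat z^\circ=H_0\hat\xi+V_0b$.
The rows of $H-H_0$ and $V-V_0$ have norm $\prec n^{-1/2}$, so \eqref{eq:l2} gives
\[
\|z^{\sharp,k}\|_\infty\prec t_k:=n^{-\epsilon}\rho_\star^k .
\]
By (D3), $\|\xi(z^{\sharp,k})\|\prec\sqrt n\,t_k^{3/2}$, and these vectors are supported in a common set of size $\prec n^{1-\epsilon}$.
Apply Lemma~\ref{le:gain} with $H_0$ to $z^\circ$ and $\xi(z)-\xi(z^\sharp)$. The forcing term is generated by $\xi(z^\sharp)$ and $b$, and the entrywise conditions hold because $\xi$ and $\eta$ are $1$-Lipschitz.
With $\tilde\rho=\max(\rho_0,\rho_\star^{3/2})$, we obtain
\begin{equation}\label{eq:split}
\|z^{\circ,k}\|+\|\xi^k\|\prec n^{1/2-\epsilon}\tilde\rho^{\,k},\qquad\|z^k\|_\infty\prec\sqrt n\,\tilde\rho^{\,k}+\rho_\star^k .
\end{equation}
Note that $c_\star=3/(2\log(1/\tilde\rho))$.
For $k\ge(c_\star+\epsilon)\log n$, the last bound is below all the margins.
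Adding the first $k_0$ epochs gives $K_{\rm CD}\le(c_\star+O(\epsilon))\log n$.

\paragraph{The start $x^{(0)}=0$.}
For each $j$, consider the run in which coordinate $j$ is frozen at $x_j^\star$ and the others start at $0$. Denote its quantities by $e',z'$.
The errors $e'$ do not depend on $B_j$. By (G), simultaneously for all $j$ and $k\le N$,
\begin{equation}\label{eq:loo}
|z_j'^k|\prec n^{-1/2}(\|e'^k\|+\|e'^{k+1}\|).
\end{equation}
This run satisfies $De'^{k+1}=\eta(z'^k)+g^k$, with $\|g^k\|\le|z_j'^k|\prec1$.

Put $x=e^{k+1}-e'^{k+1}+D^{-1}g^k$, so that $Dx=\eta(z^k)-\eta(z'^k)$.
The slopes of $\eta$ lie in $[0,1]$, hence $x^\top Dx\le x^\top(z^k-z'^k)$.
Since $x^\top(D+L)x\ge\frac12x^\top Dx$, it follows that
\[
\|e^{k+1}-e'^{k+1}\|\le C(\|e^k-e'^k\|+\|g^k\|).
\]
Initially the two runs differ by $|x_j^\star|\prec1$. After $k_0$ epochs they differ by $\prec n^{O(\epsilon)}$, and both errors are at most $n^{1/2-\epsilon}$.

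Restart the clock there.
Lemma~\ref{le:gain}, applied to $z-z'$ and $\xi(z)-\xi(z')$, gives the first bound below. The second comes from \eqref{eq:loo} and \eqref{eq:l2}:
\[
\|z-z'\|_R\prec n^{O(\epsilon)}+\|z_j'\|_R,\qquad\|z_j'\|_R\prec1+n^{-1/2}\|z-z'\|_R .
\]
Both quantities are therefore $\prec n^{O(\epsilon)}$. Thus $\|z^k\|_\infty\prec n^{O(\epsilon)}\rho_\star^k$, which proves the second statement of Theorem~\ref{th:id}.

\subsection{Lower bound}
Fix $0<\epsilon_1<1$, and then a much smaller $\epsilon>0$. Put
\[
K=\lfloor(1-\epsilon_1)c_\star\log n\rfloor,\qquad k=\lfloor(1-2\epsilon)c_\star\log n\rfloor,\qquad\Upsilon=\sqrt n\rho_0^k+\rho_\star^k .
\]
Then
\begin{equation}\label{eq:scales}
\Upsilon\ge n^{-1+2\epsilon},\qquad\rho_\star^k\le Cn^{-1+2\epsilon},\qquad\sqrt n\,\tilde\rho^{\,k}\le Cn^{-1+3\epsilon}.
\end{equation}
Let $j\notin S$ have the smallest margin outside $S$. This index is determined by the solution data.

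Write $M=M''M'$, where $M'$ performs the updates of the coordinates of $S$ that precede $j$.
The matrix $M''$ is a product of $G_{SS}$-orthogonal projectors, so $\|M''\|\le C$.
For $e^0$ supported on $S$, the $k$-th coefficient of $(Vb)_j$ is $-G_{jS}M'M^ke^0$.

For any Gaussian vector $Y$, the Laplace transform gives $\Pp(\|Y\|^2\le t\operatorname{Tr}\operatorname{Cov}Y)\le C\sqrt t$.
With (G), \eqref{eq:basic} and Proposition~\ref{pr:mat}(c), this yields
\[
\|G_{jS}M'M^k\|\succ n^{-1/2}\|M^{k+1}\|_F\succ n^{-1/2}\Upsilon .
\]
Choose $e^0$ of norm $n^{1/2-\epsilon}$ such that the coefficient has the sign of $u_j$ and modulus $\succ n^{-\epsilon}\Upsilon$.

Suppose that $K(x^{(0)})\le K$, so that $\xi_j^l=0$ for $l\ge K$.
We bound the $k$-th coefficient of $(H\hat\xi)_j$.
The estimates \eqref{eq:l2} and \eqref{eq:split} apply, since they are uniform in $e^0$.
By (D3) with $t=t_l^{2/3}$, the vector $\xi^l$ has $\prec nt_l^{2/3}$ nonzero entries. Hence
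\[
\|\xi^l\|_1\prec n^{1-4\epsilon/3}(\tilde\rho\rho_\star^{1/3})^l .
\]
By Cauchy's estimate, the entries of the $l$-th coefficient of $H-\bar H$ are $\prec n^{-1/2}\rho_0^l+n^{-1}\rho_\star^l$.
By \eqref{eq:scales}, the contribution of $H-\bar H$ is thus
\[
\prec n^{-4\epsilon/3}\big(\Upsilon+\sqrt n\,\tilde\rho^{\,k}\rho_\star^{k/3}\big)\le2n^{-4\epsilon/3}\Upsilon .
\]
The coefficients of $\bar H_{jj}=1-\chi$ are $O(\rho_1^l)$ for some $\rho_1<\rho_0$. So $\bar H$ contributes at most
\[
C\sum_{l<K}\rho_1^{k-l}\|\xi^l\|\prec\sqrt n\,\tilde\rho^{\,k}(\rho_1/\tilde\rho)^{k-K}\le1/n ,
\]
provided $\epsilon$ is small enough in terms of $\epsilon_1$.

Both contributions are negligible, and $\sign(u_j)z_j^k\ge n^{-1+\epsilon/2}>m_j$.
By \eqref{eq:epoch}, $x_j^{(k+1)}\ne0$, a contradiction.
Thus $K_{\rm CD}>K$ w.h.p., which completes the proof of Theorem~\ref{th:id}.\qed

\subsection{Proof of Proposition~\ref{pr:fb}}\label{sec:fb}
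In the original model, $\gamma=1/\|A\|^2\to(1+\sqrt\phi)^{-2}$.
The estimates below are uniform in $\gamma$ near this value, subject to $\gamma\|G\|\le1$.
Take $j$ as above, say with $u_j>0$.
Put $S'=S\cup\{j\}$ and $F=\Pi_{S'}(I-\gamma G)\Pi_{S'}$, and start from $e^0=t\one_j$ with $t=n^{-1/2-\epsilon}$.
As long as coordinate $j$ is positive and the others have their optimal signs,
\[
e^k=\Big(tF^k-\gamma m_j\sum_{l<k}F^l\Big)\one_j .
\]
For $l\le C\log n$, the entries $i\ne j$ of $(I-\gamma G)F^l\one_j$ are $\prec n^{-1/2}$.
Indeed, this holds for $G_0$ by Lemma~\ref{le:conc}(ii), and for $G$ by telescoping and Lemma~\ref{le:conc}(iii).
The arguments of the other thresholds therefore move by $\prec n^{-1-\epsilon}$, and no other sign changes.

The same lemma shows that the spectral measure of $G_{S'S'}$ at $\one_j$ converges in moments to the Marchenko--Pastur law, whose lower edge is $(1-\sqrt\delta)^2$.
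As $0\preceq F\preceq I$,
\[
e_j^k\ge ct\big(1-\gamma(1-\sqrt\delta)^2-\epsilon\big)^k-km_j .
\]
So coordinate $j$ stays positive for $(\frac12-O(\epsilon))\log n/|\log(1-\gamma(1-\sqrt\delta)^2)|$ iterations.
The first claim follows from $|\log(1-x)|\le x/(1-x)$.

The inequality $\theta/2\ge\tanh(\theta/2)$ is equivalent to $\tanh(\theta/2)\ge1-\sqrt\delta$.
Hence $\log(1/\rho_0)\ge2(1-\sqrt\delta)^2$, and Theorem~\ref{th:id} gives the second claim.\qed

\section{Proofs of local linear convergence (Theorem~\ref{th:rate})}\label{app:rate}

An event is \emph{overwhelming} if its failure probability decays faster than any power of $n$.
The bounds $\prec$ on functions of $W$ in Lemmas~\ref{le:conc} and~\ref{le:tr} hold on such events. Union bounds and polynomial nets in $\zeta$ are therefore allowed.

\subsection{Concentration}
Call a $p\times p$ matrix $F(W)$ \emph{regular} if two conditions hold on an overwhelming event that is invariant under sign changes of the columns.
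First, $F(WE)=EF(W)E$ for every diagonal sign matrix $E$.
Second, $\|F\|$ and the Lipschitz constant of $F$, from Frobenius to operator norm, are at most polylogarithmic.

\begin{lemma}\label{le:conc}
Let $F,F'$ be regular.
\begin{itemize}
\item[(i)] For a deterministic index set $J$, $\|(L_0)_{JJ}\|\le C\sqrt{|J|/n}+o(1)$ on an overwhelming event.
\item[(ii)] There is a deterministic diagonal matrix $\bar F$ such that $x^\top(F-\bar F)x'\prec n^{-1/2}\|x\|\|x'\|$ for deterministic $x,x'$. Moreover $\|(F-\bar F)_{JJ}\|\prec\sqrt{|J|/n}$ for all $J$.
\item[(iii)] If $E$ is $L-L_0$, its transpose, or $D-D_0$, the entries of $FEF'$ are $\prec1/n$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Repeated bisection cuts a strict triangle into $O(\log n)$ levels.
Each level consists of rectangles $J'\times J''$, where $J',J''$ are the two halves of an interval. Within a level, these use disjoint rows and columns.
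Conditioning on $W_{J''}$ gives $\|W_{J'}^\top W_{J''}\|\le C(\sqrt{|J'|/n}+n^{-1/4})$. Sum over the levels.

(ii) Let $\bar F$ be the mean of $F$ on its event. It is diagonal by symmetry.
Gaussian concentration, applied to a bounded Lipschitz extension of $x^\top Fx'$, gives subgaussian tails at the stated scale.
The second claim follows by a union bound over a net of sparse unit vectors of size $(Cp)^{|J|}$.

(iii) The matrix $G-G_0$ is a combination, with bounded coefficients, of matrices $xx'^\top$ with $x,x'\in\{a,v,G_0v\}$.
These vectors have entries $\prec n^{-1/2}$, which settles the case $D-D_0$.
For an interval $J$, we claim that
\[
(F\Pi_Jx)_i\prec n^{-1/2}\kappa,\qquad\kappa=1_{i\in J}+\sqrt{|J|/n}.
\]
For $x=a$ or $v$, this is (ii).
For $x=G_0v$, (ii) gives $\|\Pi_JG_0v\|+\|\Pi_JF^\top\one_i\|\prec\kappa$.
So the entry has Lipschitz constant $\prec\kappa$ on an overwhelming event.
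By symmetry, its mean is $v_i$ times the mean of $(F\Pi_JG_0)_{ii}\prec\kappa$. Concentration proves the claim.
Apply it on both sides of each rectangle from (i). Each level then contributes $\prec1/n$.
\end{proof}

\subsection{Location of the spectrum}

\begin{lemma}\label{le:spec}
On each compact subset of $\{|\zeta|<R_0\}$, $\|T_0^{-1}\|\le C$ on an overwhelming event.
On each compact subset of $\{|\zeta|<R_0\}\setminus\mathcal O$, $\|T^{-1}\|\le C$ w.h.p.
Each neighborhood of a point of $\mathcal O$ contains a zero of $\det T$ w.h.p.
\end{lemma}
\begin{proof}
Both $T$ and $T_0$ are $C$-Lipschitz in $\zeta$, so it suffices to bound their inverses at a fixed $\zeta$.
The least singular value of $T_0$ is Lipschitz on $\{\|W\|\le C\}$. Concentration therefore turns a bound that holds w.h.p.\ into an overwhelming one.
For $\zeta=0$, the symmetric part of $T$ is at least $D_{SS}/2$, and likewise for $T_0$.
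So let $\zeta\ne0$, choose $\log\zeta$, and put $\log w=\log\zeta-\delta(1-w)$.
In this proof, all vectors and matrices are restricted to $S$.

\emph{Step 1: Fourier expansion.}
Cut $S$ into an odd number $m$ of equal consecutive pieces, indexed by $0\le l<m$.
Let $U$ and $E$ be the diagonal matrices equal to $e^{2\pi il/m}$ and $\zeta^{l/m}$ on piece $l$.
For $l\ne l'$, the block $(l,l')$ of $ETE^{-1}$ is that of $G$ multiplied by $\zeta^{((l-l')\bmod m)/m}$.
By Lemma~\ref{le:conc}(i) and (D1), the diagonal blocks of $T$ and $G$ are $I+O(m^{-1/2})$.
So w.h.p.\ $ETE^{-1}$ is within $Cm^{-1/2}$ of
\[
T^{(m)}=I+\sum_{|j|<m/2}\kappa_j^{(m)}U^j(G-I)U^{-j},\qquad\kappa_j^{(m)}=\frac1m\sum_{l<m}\zeta^{l/m}e^{-2\pi ijl/m}.
\]
The same holds for $T_0$.
Let $\kappa_j$ and $\omega_j$, for $j\in\mathbb Z$, be the Fourier coefficients of $t\mapsto\zeta^t$ and $t\mapsto w^t$ on $[0,1]$.
By Riemann sums and Parseval's identity, $\kappa^{(m)}\to\kappa$ in $\ell^2$.

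We have $(2\pi ij-\log\zeta)\kappa_j=1-\zeta$ and $(2\pi ij-\log w)\omega_j=1-w$.
Also $\sum_j\kappa_j\omega_j=\int_0^1\zeta^tw^{1-t}dt$.
With $d_j=\chi+\delta\kappa_j$, these relations give
\begin{equation}\label{eq:alg}
\kappa_j=\omega_jd_j,\qquad d_j(1-\delta\omega_j)=\chi\ne0,\qquad\chi+\delta\sum_j\kappa_j\omega_j=1 .
\end{equation}
For $\zeta=1$ take $\log\zeta=0$, and \eqref{eq:alg} is immediate. Moreover,
\begin{equation}\label{eq:omega}
\delta\sum_j|\omega_j|^2=\delta\int_0^1|w|^{2t}dt<\delta\,\frac{q^2-1}{2\theta}=1 .
\end{equation}

\emph{Step 2: the undeformed matrix.}
GOE matrices and deterministic matrices are strongly asymptotically free \citep[Sec.~4.2]{FSW}.
View $W$ as an off-diagonal block of a GOE matrix.
For fixed $m$, the normalized traces and the norms of $*$-polynomials in $(G_0,U)$ then converge to those of a free pair $(\mathsf x,\mathsf u)$.
Here $\mathsf x$ has the Marchenko--Pastur law of ratio $\delta$, and $\mathsf u$ is uniform on the $m$-th roots of unity.
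Expanding in alternating centered words shows that the variables $\mathsf x_j=\mathsf u^j\mathsf x\mathsf u^{-j}$ are free, and that
\begin{equation}\label{eq:orth}
\tr(\mathsf u^{-j}\mathsf y\,\mathsf u^{j'})=0\quad\text{for $j\ne j'$ and $\mathsf y$ in the algebra they generate}.
\end{equation}
Here and below, $\tr$ is the normalized trace.

Realize the $\mathsf x_j$ on the full Fock space as $(1+\sqrt\delta\ell_j)(1+\sqrt\delta\ell_j)^*$ \citep{VDN}.
The creation operators satisfy $\ell_i^*\ell_j=1_{i=j}$, and the vacuum satisfies $\ell_j^*\Omega=0$.
The map $\kappa\mapsto\sum\kappa_j(\mathsf x_j-1)$ is bounded from $\ell^2$ to operator norm.
So the limits of $T_0^{(m)}$ converge in norm, as $m\to\infty$, to $\mathsf T=1+\sum\kappa_j(\mathsf x_j-1)$.
By \eqref{eq:alg},
\begin{equation}\label{eq:fact}
\mathsf T=\Big(1+\sqrt\delta\sum\omega_j\ell_j^*\Big)\Big(\chi+\delta\sum\kappa_j\ell_j\ell_j^*\Big)\Big(1+\sqrt\delta\sum\omega_j\ell_j\Big).
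\end{equation}
The outer factors are invertible by \eqref{eq:omega}.
The middle factor is diagonal with nonzero values $\chi$ and $d_j$, and $d_j\to\chi$.
Thus $\mathsf T$ is invertible. Taking $m$ large proves the claim on $T_0$.

\emph{Step 3: the deformation.}
The claims on $T$ concern only its law.
We may therefore take $B_S=W_S(I-\vartheta y_2y_2^\top)$, where $y_2=v_S/\|v_S\|$ and $(1-\vartheta)^2=1-\|v_S\|^2$.
Complete $y_2$ to an orthonormal basis $(y_1,y_2)$ of the span of $a_S$ and $v_S$, and put $y_3=\delta^{-1/2}(G_0-I)y_2$. Then
\[
G-G_0=aa^\top-vv^\top-\vartheta\sqrt\delta\,(y_2y_3^\top+y_3y_2^\top)+o(1).
\]
Let $\mathsf C$ be the limiting $3\times3$ matrix of this expression in $(y_1,y_2,y_3)$.
Let $\mathsf Y$ have the columns $U^jy_1,U^jy_2,U^jy_3$, for $|j|<m/2$. Then
\[
T^{(m)}=T_0^{(m)}+\mathsf Y\Big(\bigoplus_j\kappa_j^{(m)}\mathsf C\Big)\mathsf Y^*+o(1).
\]

For a $*$-polynomial $F$ in $(G_0,U)$, orthogonal invariance shows that $\E F$ is scalar on each piece.
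Concentration and (D1) give $y_i^\top Fy_{i'}=1_{i=i'}\tr F+o(1)$ for $i,i'\le2$.
This extends to expressions containing $(T_0^{(m)})^{-1}$, by polynomial approximation.
Note that $U^jy_3=\delta^{-1/2}(U^jG_0U^{-j}-I)U^jy_2$ and $\delta^{-1/2}(\mathsf x_j-1)\Omega=\ell_j\Omega$.
By \eqref{eq:orth}, $\mathsf Y^*\mathsf Y\to I$, and $\mathsf Y^*(T_0^{(m)})^{-1}\mathsf Y$ has a block diagonal limit.

As $m\to\infty$, the blocks converge uniformly in $j$ to matrices $\Gamma_j$.
Each $\Gamma_j$ is the direct sum of $\langle\Omega,\mathsf T^{-1}\Omega\rangle$ and the compression of $\mathsf T^{-1}$ to $(\Omega,\ell_j\Omega)$.
The inverse of the first factor in \eqref{eq:fact} fixes $\Omega$ and sends $\ell_j\Omega$ to $\ell_j\Omega-\sqrt\delta\omega_j\Omega$. The third factor is the transpose of the first. Hence
\[
\Gamma_j^{-1}=\chi\oplus\begin{pmatrix}\chi+\delta\kappa_j\omega_j&\sqrt\delta\kappa_j\\\sqrt\delta\kappa_j&d_j\end{pmatrix},\qquad\det\Gamma_j^{-1}=\chi^2d_j .
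\]
Eliminating the third coordinate from $\Gamma_j^{-1}+\kappa_j\mathsf C$ leaves $\chi I+\kappa_jaa^\top-\chi\omega_jvv^\top$.
By (D1) and \eqref{eq:alg},
\begin{equation}\label{eq:det}
\det(I+\kappa_j\mathsf C\Gamma_j)=\frac{\det(I+\omega_j\Xi)}{1-\delta\omega_j}.
\end{equation}
For $w\ne1$, the equation $1+\mu\omega_j=0$ holds for some $j$ exactly when $w=e^{\mu(1-w)}$.
For $\zeta=1$, \eqref{eq:det} is nonzero by \eqref{eq:Xi}.
So one of these determinants vanishes exactly when $\zeta\in\mathcal O$.

If $\zeta\notin\mathcal O$, the matrices $I+\kappa_j\mathsf C\Gamma_j$ have uniformly bounded inverses, since $\kappa_j\to0$.
Woodbury's formula bounds $(T^{(m)})^{-1}$ independently of large $m$, and so bounds $T^{-1}$.

If $\zeta\in\mathcal O$, let $x$ be a unit null vector of a singular block.
The vector $(T_0^{(m)})^{-1}\mathsf Yx$ has norm at least $c$. Its image under $T^{(m)}$ tends to $0$ as $n\to\infty$ and then $m\to\infty$.
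Thus the least singular value of $T(\zeta)$ tends to $0$ in probability.
But $T^{-1}$ is bounded on any small circle around $\zeta$. By the maximum principle, $\det T$ vanishes inside that circle.
\end{proof}

\subsection{Traces}
Put $Y(\zeta)=I-\zeta W_ST_0(\zeta)^{-1}W_S^\top=\sum_kY_k\zeta^k$.

\begin{lemma}\label{le:tr}
For $|\zeta|\le R<R_0$, we have $\tr Y-\chi\prec n^{-1/2}$.
For $k$ of order $\log n$, $\|Y_k\|_F\succ\sqrt n\rho_0^k$.
\end{lemma}
\begin{proof}
We may assume $R>1$. Write $\approx$ for equality up to an error $\prec n^{-1/2}$.
Let $u_1,\dots,u_s$ be the normalized columns of $W_S$. Put $P_i=I-u_iu_i^\top$ and $P=P_s\cdots P_1=P_{>i}P_iP_{<i}$.
Forward substitution gives $P=I-W_ST_0(0)^{-1}W_S^\top$, and therefore $Y=(1-\zeta)\mathcal R$ with $\mathcal R=(I-\zeta P)^{-1}$.

Remove a small disc around $1$ from $\{|\zeta|\le R\}$.
On what remains, Lemma~\ref{le:spec} bounds $\mathcal R$ and each matrix $\mathcal R^{(i)}$ obtained by omitting $P_i$.
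The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
u_i^\top P_{<i}\mathcal R=\frac{u_i^\top P_{<i}\mathcal R^{(i)}}{1+\zeta u_i^\top P_{<i}\mathcal R^{(i)}P_{>i}u_i}.
\end{equation}
Quadratic forms in $u_i$ concentrate around normalized traces, and $\mathcal R-\mathcal R^{(i)}$ has rank one. So the denominator is $\approx1+\zeta\tr P\mathcal R=g$, where $g=\tr\mathcal R$.
Its reciprocal equals $1-\zeta u_i^\top P_{<i}\mathcal RP_{>i}u_i$, which is bounded. Thus $|g|\ge c$.

Let $g_i=\tr P_{\le i}\mathcal R$. By \eqref{eq:sm}, $n(g_i-g_{i-1})\approx-g_{i-1}/g$.
Since $g_0=g$ and $\zeta g_s=g-1$, the function $\tilde w=1-1/g$ satisfies $\tilde w\approx\zeta e^{\delta(\tilde w-1)}$.
The root $w(\zeta)$ is simple, because $|\delta w|\le\delta q<1$.
As $\tilde w(0)=0$, continuity gives $\tilde w\approx w$.
Hence $\tr Y\approx\chi$, and the maximum principle fills in the removed disc.

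Next take $|\zeta|=|\zeta'|=R$, with a prime denoting evaluation at $\zeta'$.
Let $f_i=\tr(P_{\le i}\mathcal R\mathcal R'^\top P_{\le i}^\top)$. In the same way,
\[
n(f_i-f_{i-1})\approx-\frac{f_{i-1}}{gg'},\qquad\zeta\zeta'f_s=f_0-g-g'+1 .
\]
Put $\mathfrak c(x)=(1-xe^{\delta(1-x)})/(1-x)=e^{\delta(1-x)}(1-\mathfrak t(x))$.
Since $\mathfrak t(q^2)=1$, this function does not vanish for $|x|<q^2$.
Solving the recursion gives
\[
(1-ww')\Big(\tr YY'^\top-\frac{\chi\chi'}{\mathfrak c(ww')}\Big)\approx0 .
\]
The second factor is bounded and analytic on a larger bidisc, hence Lipschitz on the torus.
The derivative of $w$ does not vanish, so every point of the torus is within $Cn^{-1/4}$ of a point where $|1-ww'|\ge n^{-1/4}$.
The second factor is therefore $\prec n^{-1/4}$.

Write $1/\mathfrak c(x)=\sum\pi_jx^j$.
The renewal theorem, applied to the probability generating function $\mathfrak t(q^2x)$, gives $\pi_j\ge cq^{-2j}$.
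By Cauchy--Schwarz, the coefficient of $(\zeta\zeta')^k$ in $\chi\chi'/\mathfrak c(ww')$ is
\[
\sum_{j\le k}\pi_j\big([\zeta^k]\chi w^j\big)^2\ge\frac c{k+1}\Big([\zeta^k]\frac\chi{1-w/q}\Big)^2\succ\rho_0^{2k}.
\]
The last step holds because $w$ is injective. On a slightly larger disc, the only singularity of $\chi/(1-w/q)$ is thus the simple pole where $w=q$.
The error in this coefficient is $\prec n^{-1/4}R^{-2k}$, which is negligible when $R$ is close enough to $R_0$.
\end{proof}

\subsection{End of the proofs}

\paragraph{Proposition~\ref{pr:mat}(a).}
With respect to $(S,S^c)$, the matrix $I+\Lambda\Pi$ is block triangular, with diagonal blocks $TD_{SS}^{-1}$ and $I$.
Lemma~\ref{le:spec} therefore gives the norm bounds in (a) and (b), and shows that $V_0$ and $H_0$ are regular.
By Lemma~\ref{le:conc}(ii), it remains to compute the diagonal of $H_0$.

Let $\sigma_j$ be the scalar Schur complement at $j$ in $D_0+L_0+\zeta L_0^\top$, restricted to $S\cup\{j\}$. Block inversion gives
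\[
(H_0)_{jj}=\frac{(D_0)_{jj}}{\sigma_j}-1\quad(j\in S),\qquad(H_0)_{jj}=1-\frac{\sigma_j}{(D_0)_{jj}}\quad(j\notin S).
\]
A cyclic rotation of the order amounts to a diagonal similarity with entries $1$ and $\zeta$. So we may assume that $j$ comes last.
Then $\sigma_j=W_j^\top YW_j$, with $Y$ built from $S\setminus\{j\}$.
By independence and Lemma~\ref{le:tr}, $\sigma_j-\chi\prec n^{-1/2}$, as required.

\paragraph{Proposition~\ref{pr:mat}(b).}
Put $E=\Lambda-\Lambda_0$ and $V_0'=I+\Pi H_0$.
Since $\|D-D_0\|\prec1/n$, Lemma~\ref{le:conc}(iii) shows that $FEF'$ has entries $\prec1/n$ for regular $F,F'$.
The resolvent identity gives
\begin{align*}
V-V_0&=-V_0E\Pi V_0+(V_0E)\Pi V(E\Pi V_0),\\
H-H_0&=-V_0EV_0'+(V_0E)\Pi V(EV_0').
\end{align*}
The factors in parentheses have rows and columns of norm $\prec n^{-1/2}$. This proves (b).

\paragraph{The spectral radius.}
Lemma~\ref{le:spec} gives $\rho(M)\le\rho_\star+o(1)$, and $\rho(M)\to\rho_\star$ if $\mathcal O\neq\emptyset$.
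Lemma~\ref{le:crude}, applied to starts supported on $S$ and close to $x^\star$, gives $\rho(M)\le1-c$. Hence $\rho_\star<1$.

Write $Q=T^{-1}=\sum Q_k\zeta^k$, so that $Q_k=M^kT(0)^{-1}$.
For $R<R_\star$, we have $\|Q-T_0^{-1}\|_F\le C$ on $|\zeta|\le R$.
With Lemma~\ref{le:tr}, for $k$ of order $\log n$ and every $\epsilon>0$, w.h.p.
\begin{equation}\label{eq:frob}
C\|M^k\|_F\ge\|Q_k\|_F\ge n^{1/2-\epsilon}\rho_0^k-n^\epsilon\rho_\star^k .
\end{equation}

It remains to bound $\rho(M)$ from below when $\rho_\star=\rho_0$.
Let $\mathcal E$ be the event $B_S^\top B_S\succeq cI$.
Near $\mathcal E$, the Wishart log-density has partial derivatives $O(n)$.
On $\mathcal E$, each entry of the symmetric matrix $G_{SS}$ therefore has conditional density at most $Cn$ given the others.

Fix $\zeta$ with $|\zeta|\geq1$.
Adding $x$ to $G_{ii}$ multiplies $\det T$ by $1+xQ_{ii}$.
Adding $x$ to $G_{ij}=G_{ji}$, with $i>j$, multiplies it by
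\[
(1+xQ_{ji})(1+x\zeta Q_{ij})-x^2\zeta Q_{ii}Q_{jj}.
\]
The probability that $\mathcal E$ holds and one of these polynomials has a root of modulus below $1/t$ is at most $Cn^3/t$.
If there is no such root, all entries of $Q$ are $O(t)$. Consequently
\[
\E\big[1_{\mathcal E}\log^+\|Q(\zeta)\|\big]\le C\log n .
\]

Let $R_0<R_1<R_2<R_3$, and suppose that $\rho(M)\le1/R_3$.
Then $\log^+\|Q\|$ is subharmonic on $|\zeta|<R_3$.
By Markov's inequality, its mean on $|\zeta|=R_2$ is $O(\log n)$, outside an event of arbitrarily small probability.
The Poisson formula gives $\|Q\|\le n^{C}$ on $|\zeta|=R_1$, and hence $\|Q_k\|\le n^CR_1^{-k}$ for all $k$.
This contradicts \eqref{eq:frob} when $k$ is a large multiple of $\log n$.
So $\Pp(\rho(M)\le1/R_3)\to0$, and $\rho(M)\to\rho_\star$ in all cases.

\paragraph{Proposition~\ref{pr:mat}(c).}
If $\sqrt n\rho_0^k\ge n^{3\epsilon}\rho_\star^k$, use \eqref{eq:frob}. Otherwise use $\|M^k\|_F\ge\rho(M)^k\succ\rho_\star^k$.\qed

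\end{document}
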